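# Tight Bounds for Approximating Symmetrized Laminar Matroid Rank Functions by Hypergraph Cut Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Beideman, Chandrasekaran, Chekuri, and Xu proved that hypergraph cut functions approximate symmetrized rank functions of partition matroids within a factor of 64, and symmetrized concave linear functions within a factor of 128. They asked whether a constant factor is possible for laminar matroids of constant depth. We determine how far these results extend.

Our main construction is an explicit family of laminar matroids of depth $d$ that rules out every factor below $1/(1-\mathrm e^{-1/d})=d+\frac12+O(1/d)$. For every $d\ge 8$, we show that exactly this factor is achievable, even for symmetrized deep submodular functions of depth $d$. This answers their question. At depth one, both of their constants can be replaced by 2, which is optimal. For $n$ elements and depth at most $d$, the optimal factor is $\Theta(\min\{d,\log n\})$.

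**Keywords and phrases** Submodular Functions, Hypergraphs, Laminar Matroids, Lower Bounds

## 1 Introduction

Let $V$ be a ground set with $n\ge2$ elements, and write $\bar S:=V\setminus S$. A set $S$ *cuts* a hyperedge $e\subseteq V$ if $e$ meets both $S$ and $\bar S$. Given a hypergraph on $V$ with weights $w_e\ge 0$, its *cut function* $D(S)$ is the total weight of the hyperedges cut by $S$. A function $D$ *$\alpha$-approximates* $f$ if
$$D(S)\le f(S)\le \alpha D(S)\quad\forall\, S\subseteq V,$$
and $f$ is *$\alpha$-hypergraph-approximable* if some cut function on $V$ does so. The *symmetrization* of $f$ is
$$f_{\rm sym}(S):=f(S)+f(\bar S)-f(V)-f(\emptyset).$$

Devanur, Dughmi, Schwartz, Sharma, and Singh [4] asked how well hypergraph cut functions approximate symmetric submodular functions. Beideman, Chandrasekaran, Chekuri, and Xu [2] reduced the question to symmetrized matroid rank functions. They showed by counting that some matroids require a factor of $\Omega(n^{1/3}/\log^2 n)$. They also obtained the factor 64 for uniform and partition matroids, and the factor 128 for symmetrized concave linear functions. They left open the next natural class, laminar matroids of constant depth. We know of no earlier bound independent of $n$ at depth two, and no superconstant lower bound for laminar matroids.

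The difficulty is that symmetrization subtracts, so an approximation of a rank function $r$ says little about $r_{\rm sym}$. Our main example makes this concrete. It satisfies $|S|/2\le r(S)\le |S|$ for all $S$, yet its symmetrization requires a factor of about $d$.

### 1.1 Our Results

A *laminar matroid* is given by a laminar family of subsets of $V$, each with a non-negative integer budget. A set is independent if its intersection with each member is within that member's budget. The *depth* is the largest number of members containing a single element, so depth one gives the partition matroids. Define
$$\beta_d:=\frac{1}{1-\mathrm e^{-1/d}},\qquad\text{so that}\qquad d+\frac12\le\beta_d\le d+\frac12+\frac1{12d}.$$

▶ **Theorem 1.** *For all integers $d\ge1$ and $q\ge4$, there is an explicit laminar matroid of depth $d$ on $q^{3d+1}$ elements whose symmetrized rank function is $\alpha$-hypergraph-approximable only if*
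$$\alpha\ \ge\ \frac{1-1/q}{1-\mathrm e^{-1/d}+40/q}.$$
*Hence, no factor below $\beta_d$ works for all laminar matroids of depth $d$.*

We match this bound in the larger class of *deep submodular functions* [3]. Those of depth $0$ are the non-negative linear functions. Those of depth at most $d$ are the finite sums of functions $\varphi(g(S))$, where $g$ has depth at most $d-1$ and $\varphi$ is non-decreasing and concave with $\varphi(0)=0$. The rank function of a laminar matroid of depth $d$ has depth at most $d$. The concave linear functions of [2] have depth at most one after subtracting a constant, which leaves the symmetrization unchanged.

▶ **Theorem 2.** *For every $d\ge 8$, symmetrized deep submodular functions of depth at most $d$ are $\beta_d$-hypergraph-approximable.*

Thus, for $d\ge8$, the optimal factor is exactly $\beta_d$ for both classes. For $2\le d\le7$, we only show that it lies between $\beta_d$ and $\beta_8<8.52$. At depth one, the optimum is larger than $\beta_1$.

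▶ **Theorem 3.** *Symmetrized concave linear functions and symmetrized rank functions of partition matroids are $2$-hypergraph-approximable. No smaller constant works for all uniform matroids.*

Finally, we determine the dependence on the size of the ground set.

▶ **Theorem 4.** *Symmetrized deep submodular functions of any depth on $n$ elements are $O(\log n)$-hypergraph-approximable. For $n$ elements and depth at most $d$, where $d\ge1$, the optimal factor is $\Theta(\min\{d,\log n\})$, both for this class and for symmetrized laminar matroid rank functions.*

Approximation factors multiply under composition. Theorem 4 therefore extends the lower bound of [2, Theorem 3], quoted above, to a richer family of representations.

▶ **Corollary 5.** *For all sufficiently large $n$, there is a matroid rank function $r$ on $n$ elements such that approximating $r_{\rm sym}$ by a symmetrized deep submodular function, of any depth and size, requires a factor of $\Omega(n^{1/3}/\log^3 n)$.*

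Our upper bounds are structural, and we make no claim about value oracle algorithms.

Several ingredients come from earlier work. Hyperedges formed from independent samples generalize the complete uniform hypergraphs of [2]. The tangent line in the proof of Theorem 1 is the device used in [4] to show that coverage functions lose $\mathrm e/(\mathrm e-1)$ on budgeted additive functions. Goranci and Räcke [6] proved that 2 is the optimal factor for approximating $\min\{w(S),w(\bar S)\}$ by *graph* cuts. Lemmas 13 and 15, which are tools about monotone functions, adapt the group Steiner tree rounding of Garg, Konjevod, and Ravi [5]. The recurrence in Lemma 10 is in the spirit of the integrality gap of Halperin et al. [7]. The weight update in Section 3.3 is borrowed from online set cover [1].

### 1.2 Preliminaries

We use the following standard inequalities for $x>0$:
$$\frac1x+\frac12\le\frac1{1-\mathrm e^{-x}}\le\frac1x+\frac12+\frac x{12},\qquad 1-\mathrm e^{-x}\ge\frac x{1+x}\ge\frac12\min\{1,x\}.\tag{1}$$

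The *hitting function* of a random set $R\subseteq V$ is $S\mapsto\Pr[R\cap S\neq\emptyset]$. The function $S\mapsto \Pr[S\text{ cuts }R]$ is the cut function of a hypergraph of total weight at most one.

A *truncation tree* is a finite rooted tree whose leaves are labeled by elements of $V$, with repetitions allowed. Each internal node $u$ has a number $K_u=1+k_u\ge1$ and a probability distribution on its children. We write $\mathbb E_c$ for the average over the children under this distribution.

For a leaf $u$, both $g_u(S)$ and $X_u(S)$ are the indicator that its label lies in $S$. For an internal node $u$, put
$$a_u:=\mathbb E_c\,g_c,\qquad g_u:=\min\{1,K_ua_u\},\qquad X_u:=\mathbb E_c\,X_c .$$
Then $X_u$ is a probability measure on $V$, and $X_u\le a_u\le g_u$. Let $\lambda_u(S):=g_u(S)+g_u(\bar S)-1\ge0$ be the symmetrization of $g_u$, and let
$$\Lambda_u(S):=\mathbb E_c\,\lambda_c(S)=a_u(S)+a_u(\bar S)-1.$$
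We have $\lambda_u=0$ at leaves. At internal nodes, expanding the two minima gives
$$\lambda_u(S)=\min\{g_u(S),\ g_u(\bar S),\ K_u\Lambda_u(S)+k_u\}.\tag{2}$$

### 1.3 Reduction to Truncation Trees

Non-negative linear combinations preserve $\alpha$-hypergraph-approximability. By the following proposition, it therefore suffices to prove our upper bounds for the functions $\lambda_u$.

▶ **Proposition 6.** *A deep submodular function of depth at most $d$ is a non-negative combination of root functions of truncation trees whose leaves all have depth $d$.*

**Proof.** This is clear for $d=0$. Consider $\varphi(g)$, where $g\ne0$ has depth at most $d-1$. By induction, $a:=g/g(V)$ is a convex combination of root functions.

On the finitely many values of $g$, the function $\varphi$ agrees with its piecewise linear interpolant. This interpolant is a non-negative combination of functions $\min\{B,x\}$ with $0<B\le g(V)$. Finally, $\min\{B,g\}=B\min\{1,Ka\}$ with $K=g(V)/B\ge1$. ◀

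## 2 Lower Bounds

Throughout this section, $r$ is a matroid rank function and $D$ is a cut function with $D\le r_{\rm sym}\le\alpha D$. We may assume that every hyperedge has at least two elements. Since $r_{\rm sym}\le r$, the hyperedges containing a given element have total weight at most one. Hence
$$\sum_e w_e|e|\le n.\tag{3}$$

▶ **Lemma 7.** *Suppose that $r_{\rm sym}(Y)\le\Phi$ for every $Y\subseteq Z$. Then the hyperedges meeting $Z$ have total weight at most $2\Phi$. For every integer $q\geq 1$, those with $|e\cap Z|>q$ have total weight at most $\Phi/(1-2^{-q})$.*

**Proof.** Let $Y$ be a uniformly random subset of $Z$, so that $\mathbb E\,D(Y)\le\Phi$. It cuts a hyperedge of the first kind with probability at least $1/2$, and one of the second kind with probability at least $1-2^{-q}$. ◀

### 2.1 Proof of Theorem 1

We build a matroid in which every level of the laminar family removes a little rank. Each level then needs its own hyperedges, and by (3) the $d$ levels must share the total degree available.

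**Construction.** Take a tree with leaves $V$ at level $0$ and root at level $d$. A node at level $1$ has $m:=q^{d+3}$ children, which form a *block*. A node at a higher level has $q^2$ children. For $j\in[d]$, put
$$N_j:=q^{2(d-j)},\qquad\delta_j:=q^{j+1},\qquad M_j:=N_j\delta_j=q^{2d-j+1}.$$
There are $N_j$ nodes at level $j$, and $n=mN_1=q^{3d+1}$.

Let $V_u$ be the set of leaves below $u$. Set $B_u:=1$ for leaves. For $u$ at level $j\geq 1$, set
$$B_u:=\sum_{c\text{ child of }u}B_c-\delta_j .$$
Our matroid has budget $B_u$ on $V_u$ for each internal node $u$. At level $j$ we have $|V_u|=q^{2j+d+1}$, so
$$B_u=|V_u|-\sum_{i=1}^jq^{2(j-i)}\delta_i\ \ge\ |V_u|-2q^{2j}\ \ge\ |V_u|/2.$$
Define the monotone function
$$\Phi(S):=\sum_{j=1}^d\delta_j\cdot\big|\{u\text{ at level }j:\ V_u\cap S\neq\emptyset\}\big|.$$

▶ **Lemma 8.** *Every $S\subseteq V$ satisfies $r_{\rm sym}(S)\le\Phi(S)$. If there is an $i\in[d]$ such that $|S\cap V_u|\le\delta_i$ for all $u$ at level $i$, then $r_{\rm sym}(S)=|S|$.*

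**Proof.** The rank is computed by the recursion $r_u=\min\{B_u,\sum_c r_c\}$. Put $p_u(S):=B_u-r_u(\bar S)$. At a leaf, $p_u(S)$ indicates whether $u\in S$. At level $j\geq 1$,
$$p_u(S)=\max\Big\{0,\ \sum_cp_c(S)-\delta_j\Big\}.$$
Moreover, $r_{\rm sym}(S)=r(S)-p_{\rm root}(S)$.

The recursion for $p$ loses at most $\delta_j$ at a level-$j$ node whose leaves meet $S$, and nothing at other nodes. So $p_{\rm root}(S)\ge|S|-\Phi(S)$, which gives the first statement.

For the second statement, $S$ has at most $\delta_d\le m/2$ elements in each block, so it is independent. Since $p_c(S)\le|S\cap V_c|$ for every node $c$, the values $p_u(S)$ vanish at level $i$, and hence at the root. ◀

Let $t_e$ be the number of blocks met by the hyperedge $e$.

▶ **Lemma 9.** *For $1\le j<d$, we have $\sum_ew_e\min\{1,t_e/q^{2j-1}\}\le16M_{j+1}$.*

**Proof.** Let $Z$ contain each block independently with probability $\pi:=q^{1-2j}$. The expected number of level-$i$ nodes whose leaves meet $Z$ is at most $\min\{\pi N_1,N_i\}$. Therefore,
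$$\mathbb E\,\Phi(Z)\le\pi N_1\sum_{i\le j}\delta_i+\sum_{i>j}M_i\le2\pi N_1\delta_j+2M_{j+1}=4M_{j+1}.$$
By (1), the set $Z$ meets $e$ with probability at least $\frac12\min\{1,\pi t_e\}$. Now apply Lemmas 7 and 8. ◀

**Proof of Theorem 1.** Say that $e$ has *type* $i$ if $q^{2i-3}\le t_e<q^{2i-1}$. Every hyperedge has a type in $[d]$. By (3), we can fix $i\in[d]$ with
$$\sum_{e\text{ of type }i}w_e|e|\le n/d.\tag{4}$$

Put $\sigma:=\delta_i/m\le q^{-2}$. We choose random sets $S\subseteq Y\subseteq Z$ as follows.

- The set $Z$ consists of one uniformly random block below each level-$i$ node.
- The set $Y$ contains each element of $Z$ independently with probability $1-\mathrm e^{-\sigma}$.
- The set $S$ is obtained from $Y$ by discarding, in each block, the elements in excess of $\delta_i$.

In a chosen block, the number of elements of $Y$ has mean between $\delta_i(1-\sigma/2)$ and $\delta_i$, and variance at most $\delta_i$. The expected number discarded is therefore at most $\sqrt{\delta_i}/2\le\delta_i/(2q)$. By Lemma 8,
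$$\mathbb E\,r_{\rm sym}(S)=\mathbb E|S|\ge(1-1/q)M_i.\tag{5}$$
Also, every outcome of $Z$ satisfies
$$\Phi(Z)=N_i\sum_{j\le i}\delta_j+\sum_{j>i}M_j\le\frac{q+1}{q-1}M_i\le 2M_i.$$

Every hyperedge cut by $S$ meets $Y$. We bound the expected weight of the hyperedges meeting $Y$ in four groups.

1. *Type larger than $i$.* By Lemma 9 with $j=i$, these have total weight at most $16M_{i+1}=16M_i/q$.

2. *Type smaller than $i$.* Such a hyperedge meets $Z$ with probability at most $t_eq^{2-2i}=\frac1q\min\{1,t_e/q^{2i-3}\}$. By Lemma 9 with $j=i-1$, these contribute at most $16M_i/q$.

3. *Type $i$ and $1\le|e\cap Z|\le q$.* Given $Z$, these have total weight at most $4M_i$ by Lemma 7. Each meets $Y$ with probability at most $\sigma q\le1/q$. They contribute at most $4M_i/q$.

4. *Type $i$ and $|e\cap Z|>q$.* Given $Z$, Lemma 7 and $2^q\ge q^2$ bound their total weight by
$$\frac{q+1}{q-1}\cdot\frac{q^2}{q^2-1}\,M_i\le(1+4/q)M_i.$$
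Let $A+Bx$ be the tangent to $1-\mathrm e^{-x}$ at $x=1/d$, so that $A,B\in[0,1]$. Given $Z$, the set $Y$ meets $e$ with probability
$$1-\mathrm e^{-\sigma|e\cap Z|}\le A+B\sigma|e\cap Z|.$$
Furthermore, $\mathbb E\,\sigma|e\cap Z|=|e|M_i/n$. By (4), this group contributes at most
$$A(1+4/q)M_i+BM_i/d\le(1-\mathrm e^{-1/d}+4/q)M_i.$$

Altogether, $\mathbb E\,D(S)\le(1-\mathrm e^{-1/d}+40/q)M_i$. Comparing this with (5) proves the theorem. ◀

### 2.2 Small Ground Sets and Uniform Matroids

Theorem 1 needs $d^{\Theta(d)}$ elements to give a bound of $\Omega(d)$. The next example gives up the sharp constant in exchange for a smaller ground set.

▶ **Lemma 10.** *For every $d\geq 1$, there is a laminar matroid of depth $d$ on $4^d$ elements for which $\alpha\ge2d/35$.*

**Proof.** Take the complete $4$-ary tree of depth $d$, and give $V_u$ the budget $2^j$ when $u$ is at level $j$. By Lemma 7, the hyperedges meeting $V_u$ have total weight at most $2^{j+1}$.

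Let $R_u:=\{u\}$ at a leaf. At an internal node, let $R_u$ be the union of independent copies of $R_c$ and $R_{c'}$ for a uniformly random pair of distinct children. The set $R_{\rm root}$ is a basis, and the other two children of the root supply a disjoint basis. So $r_{\rm sym}(R_{\rm root})=2^d$.

Fix a hyperedge $e$. Put $\pi_u:=\Pr[R_u\cap e\ne\emptyset]$ and $\zeta_u(e):=\pi_u+\pi_u^2/6\le 7\pi_u/6$. With $s:=\frac12\sum_c\pi_c\ge\pi_u$, we have
$$\pi_u=s-\frac16\sum_{c<c'}\pi_c\pi_{c'}=\frac12\sum_c\zeta_c(e)-\frac{s^2}3 .$$
Hence
$$\zeta_u(e)+\frac6{49}\zeta_u(e)^2\le\pi_u+\frac{\pi_u^2}{3}\le\frac12\sum_c\zeta_c(e).$$

Let $x_j$ be the maximum of $2^{-j}\sum_ew_e\zeta_u(e)$ over nodes $u$ at level $j$. Sum the last inequality with weights $w_e$, and apply Cauchy–Schwarz to the hyperedges meeting $V_u$. This gives
$$x_j+\tfrac3{49}x_j^2\le x_{j-1},\qquad x_0\le\tfrac76 .$$
Since $2^d/\alpha\le\mathbb E\,D(R_{\rm root})\le2^dx_d$, all the $x_j$ are positive. Therefore
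$$\frac1{x_j}-\frac1{x_{j-1}}\ge\frac{3/49}{1+3x_j/49}\ge\frac2{35},$$
and $\alpha\ge1/x_d\ge2d/35$. ◀

To obtain the lower bound in Theorem 4, apply Lemma 10 with depth $\min\{d,\lfloor\log_4n\rfloor\}$ and pad with unconstrained elements. These elements have $r_{\rm sym}(\{v\})=0$, so they lie in no hyperedge of positive weight.

▶ **Lemma 11.** *For even $n$, the uniform matroid of rank $n/2$ requires $\alpha\ge2-2/\sqrt n$.*

**Proof.** Here $r_{\rm sym}(S)=\min\{|S|,n-|S|\}$. For uniformly random $S$, its expectation is at least $(n-\sqrt n)/2$. A hyperedge $e$ is cut with probability $1-2^{1-|e|}\le|e|/4$, so $\mathbb E\,D(S)\le n/4$ by (3). ◀

## 3 Upper Bounds

Our hyperedges are unions of independent samples. For a real number $N\ge2$, let $J$ be the following random integer with mean $N$. If $N\le3$, it takes values in $\{2,3\}$. Otherwise, $J=3+\mathrm{Poisson}(N-3)$. For a random set $R$, let $R^{(N)}$ be the union of $J$ independent copies of $R$. Define
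$$\psi_N(t):=1-\mathbb E\big[t^J+(1-t)^J\big]\quad\text{for }0\le t\le\tfrac12,$$
and $\psi_N(t):=\psi_N(1/2)$ for $t>1/2$. The next lemma is proved in Appendix A.

▶ **Lemma 12.**

1. *The function $\psi_N$ is non-decreasing, and $\psi_N(y)\ge\psi_N(t)\min\{1,y/t\}$ for all $y\ge0$ and $t>0$.*
2. *If $N\le3$ and $t\le1/2$, then $\psi_N(t)=Nt(1-t)$.*
3. *If $N\ge3$ and $t\le1/3$, then $\psi_N(t)\ge1-\mathrm e^{-Nt}$.*
4. *If $R$ is always non-empty and has hitting function $y$, then*
$$\psi_N\big(\min\{y(S),y(\bar S)\}\big)\le\Pr[S\text{ cuts }R^{(N)}]\le N\min\{y(S),y(\bar S)\}.$$

We drop the subscript $u$ when the node is clear.

### 3.1 Depth One

**Proof of Theorem 3.** Consider a node of height one with $k>0$; if $k=0$, then $\lambda=0$. Put
$$W:=\min\{k,1\},\qquad N:=K/W\ge2,\qquad x:=\min\{X(S),X(\bar S)\}.$$
By (2), $\lambda(S)=W\min\{1,Nx\}$.

Let $R$ be a singleton drawn from $X$, and set $D(S):=W\Pr[S\text{ cuts }R^{(N)}]$. Lemma 12 gives $\psi_N(1/N)\,\lambda\le D\le\lambda$. The value $\psi_N(1/N)$ equals $1-1/N$ when $N\le3$, and is at least $1-1/\mathrm e$ otherwise. In both cases it is at least $1/2$. Optimality follows from Lemma 11. ◀

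### 3.2 Bounded Depth

Fix a truncation tree whose leaves all have depth $d\ge8$. Put $\varepsilon:=1-\mathrm e^{-1/d}\le 1/(d+\frac12)$ and $C_h:=(3h+2)/5$. Note that $C_h\le2d/3$ for $h\le d$.

▶ **Lemma 13.** *For every node $u$ of height $h\ge1$, there is a random non-empty set $Z_u$ whose hitting function $z$ satisfies $\max\{X_u,\,a_u/C_h\}\le z\le a_u$.*

**Proof.** For $h=1$, take a singleton drawn from $X_u$.

Given $Z_u$, let $Z_u^+$ be the union of $1+\mathrm{Poisson}(k)$ independent copies of it. Its hitting function $z^+=1-(1-z)\mathrm e^{-kz}$ satisfies
$$X_u\le z\le z^+\le\min\{1,Kz\}\le g_u.$$
Since $Kz\ge g_u/C_h$, concavity and (1) give
$$z^+\ge1-\mathrm e^{-Kz}\ge g_u\,(1-\mathrm e^{-1/C_h})\ge\frac{g_u}{C_h+7/12}\ge\frac{g_u}{C_{h+1}}.$$
At a node of height $h+1$, take $Z_c^+$ for a random child $c$. ◀

The lower bound suggests giving each level a $1/d$ share of the measure $X$. Condition (7) below reserves these shares for the levels still to come. At the root, the following statement yields Theorem 2.

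▶ **Theorem 14.** *For every node $u$ of height $h$, there is a hypergraph of total weight at most $h/d$ whose cut function $D_u$ satisfies*
$$\varepsilon\lambda_u\le D_u\le\lambda_u,\tag{6}$$
$$D_u\le g_u-(1-h/d)X_u.\tag{7}$$

**Proof.** We use induction on $h$, starting with the empty hypergraph at the leaves. At an internal node, it suffices to establish the weight bound, the inequality $D_u\ge\varepsilon\lambda_u$, and
$$D_u\le K\Lambda+k,\qquad D_u\le Ka-(1-h/d)X.\tag{8}$$
Indeed, the weight bound gives $D_u\le h/d\le1-(1-h/d)X$, which together with (8) gives (7). Applying (7) to both $S$ and $\bar S$, and using (8) and (2), then gives $D_u\le\lambda_u$.

Put $p:=kd$. If $p=0$, take $D_u:=\mathbb E_cD_c$. Otherwise, let $Z_u$ and $z$ be as in Lemma 13. We use one of two constructions.

**Extending the children's hypergraphs ($p\le2$ or $h=1$).** Let $R$ be a singleton drawn from $X$ with probability $1/(1+p)$, and a copy of $Z_u$ otherwise. Its hitting function is $y=(X+pz)/(1+p)$. Put
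$$W:=\frac{\min\{p,1\}}d,\qquad N:=\frac{1+p}{\min\{p,1\}},\qquad D_u(S):=\mathbb E_cD_c(S)+W\Pr[S\text{ cuts }R^{(N)}].$$
Since $W\le\min\{1/d,k\}$, the weight bound and the first part of (8) hold. Since $WNy\le X/d+ka$, the second part follows from (7) for the children.

For the lower bound, assume by symmetry that $y(S)\le y(\bar S)$. Functions without an argument are now evaluated at $S$. Let $T:=\lambda_u-\Lambda$. By induction and Lemma 12, it suffices to prove
$$W\psi_N(y)\ge\varepsilon T.\tag{9}$$
On every set we have $g_u-a=\min\{ka,1-a\}$. Also, $1-a(\bar S)\le X(S)$, and $z\ge\max\{X,3a/(2d)\}$. Consequently,
$$T\le ka+\min\{k,X\},\qquad(1+p)y\ge X+\tfrac32ka,\qquad y\ge X.\tag{10}$$

- *Case 1: $p\le1/2$.* Here $W=k$ and $N\ge3$. Put $\xi:=\min\{1,X/k\}$. By (10), $T\le k(\xi+a)$ and $Ny\ge(\xi+\frac32a)/d$. The last quantity is at most $N/3$, so by Lemma 12 it suffices to show
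$$1-\mathrm e^{-(\xi+3a/2)/d}\ge\varepsilon(\xi+a)\qquad\forall\,(\xi,a)\in[0,1]^2.$$
By concavity, we need only check the corners. Three are immediate. At $(1,1)$, inequality (1) and $d\ge8$ give
$$1-\mathrm e^{-5/(2d)}\ge\frac5{2d+5}\ge\frac4{2d+1}\ge2\varepsilon.$$

- *Case 2: $1/2<p\le2$.* Here $N\le3$ and $WN=(1+p)/d$. By (10), $T\le2k$ and
$$T\le\tfrac13X+\tfrac23\big(X+\tfrac32ka\big)\le\big(1+\tfrac23p\big)y.$$
So $T\le2k\min\{1,y/t\}$, where $t:=2k/(1+\frac23p)\le1/2$. It suffices to show $W\psi_N(t)\ge2k/d$, that is,
$$(1+p)(1-t)\ge1+\tfrac23p.$$
This is equivalent to $d\ge18(1+p)/(3+2p)$, and the right side is at most $54/7<8$.

- *Case 3: $p>2$ and $h=1$.* Here $W=1/d$, $N=1+kd>3$, and $y=a=X$. By (2), $T\le\min\{Ky,k,1\}$. With $t:=\min\{k/K,1/K,1/3\}$, it therefore suffices to show
$$1-\mathrm e^{-Nt}\ge d\varepsilon\min\{k,1\}.$$
If $k\le1/2$, then $Nt\ge2k$, and $1-\mathrm e^{-2k}\ge k$ by (1). If $1/2<k\le2$, then $Nt=(1+kd)/3$. If $k>2$, then $Nt=(1+kd)/(1+k)\ge(1+2d)/3$. In the last two ranges, $Nt\ge\min\{k,1\}(d+1)/3$. The claim then follows from concavity and
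$$1-\mathrm e^{-(d+1)/3}\ge1-\frac1{2d+1}\ge d\varepsilon\qquad(d\ge8).$$

**Discarding the children's hypergraphs ($p>2$ and $h\ge2$).** Put
$$N:=\frac{p+h}2,\qquad D_u(S):=\frac2d\Pr[S\text{ cuts }Z_u^{(N)}].$$
The total weight is at most $2/d\le\min\{h/d,k\}$. Moreover,
$$D_u\le(k+h/d)a\le Ka-(1-h/d)X,$$
so (8) holds.

Let $t:=1/(KC_h)$. By (2) and Lemma 13, both $z(S)$ and $z(\bar S)$ are at least $t\lambda_u(S)$. Hence $D_u\ge\frac2d\psi_N(t)\lambda_u$, and it remains to show that $\psi_N(t)\ge1/2$.

Since $h\le d$ and $(h+2)/C_h$ is decreasing in $h$,
$$Nt=\frac{(p+h)d}{2(p+d)C_h}\ge\frac{(2+h)d}{2(2+d)C_h}\ge\frac d{2C_d}\ge\frac34 .$$
If $N\ge9/4$, then $3/(4N)\le1/3$, and Lemma 12 gives
$$\psi_N(t)\ge\psi_N\Big(\frac3{4N}\Big)\ge\min\Big\{\frac34\cdot\frac23,\ 1-\mathrm e^{-3/4}\Big\}=\frac12 .$$
If $N<9/4$, then $h=2$ and $t=5/(8K)\ge5/(8+p)$. In this case,
$$\psi_N(t)\ge\frac{5(p+2)(p+3)}{2(p+8)^2}=\frac12+\frac{(p-2)(4p+17)}{2(p+8)^2}\ge\frac12 .$$
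This completes the induction. ◀

### 3.3 Arbitrary Depth

We now prove the $O(\log n)$ bound. Together with Theorem 2 and Lemma 10, it completes the proof of Theorem 4.

The depth entered Section 3.2 twice: through Lemma 13, and through the division of $X$ into $d$ shares. The following lemma, proved in Appendix B, removes the first dependence.

▶ **Lemma 15.** *Let $L:=1+2\ln n$. For every node $u$ of a truncation tree, there is a random non-empty set $E_u$ whose hitting function lies between $g_u/L$ and $g_u$.*

To remove the second, we let each element choose its shares adaptively. At an internal node, put $\rho_u:=1/K_u$ and $\eta_u:=1-\rho_u=\rho_uk_u$.

We define multipliers $m_u(v)\geq 0$ from the top down, with $m_{\rm root}=0$. Let $Q_u:=\sum_vm_u(v)X_u(v)$. Call $v$ *active* at an internal node $u$ if $m_u(v)<1$ and $X_u(v)>0$. For active $v$, put
$$y_u(v):=\frac{X_u(v)}{\max\{X_u(v),\,Q_u+\eta_u\}},\qquad\xi_u(v):=\frac{\eta_u\,y_u(v)}{X_u(v)}\le1 .$$
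For inactive $v$, both values are $0$. Every child $c$ of $u$ receives
$$m_c(v):=m_u(v)+\big(m_u(v)+1/n\big)\xi_u(v).$$

This update multiplies $m_u(v)+1/n$ by $1+\xi_u(v)\ge2^{\xi_u(v)}$, and that quantity never exceeds $2(1+1/n)$. So along every downward path,
$$\sum_u\xi_u(v)\le\log_2(2n+2).\tag{11}$$
Since $\sum_vm_u(v)y_u(v)\le1$ and $y_u(v)\le1$, we also have
$$\mathbb E_cQ_c=Q_u+\eta_u\sum_v\big(m_u(v)+1/n\big)y_u(v)\le Q_u+2\eta_u.\tag{12}$$

Let $I:=\lceil L\rceil+1$. Form a hyperedge as the union of $I$ independent copies of $E_u$ and a further set containing each $v$ independently with probability $y_u(v)$. Let $\chi_u(S)$ be the probability that $S$ cuts it, and write $y_u(S):=\sum_{v\in S}y_u(v)$.

The first copy of $E_u$ meets some side of the cut. Applying (1) to the probability that the remaining sets meet the other side gives
$$2\chi_u(S)\ge\min\{g_u(S),g_u(\bar S)\},\qquad2\chi_u(S)\ge\min\{1,y_u(S),y_u(\bar S)\}.\tag{13}$$
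Define cut functions by $D_u:=0$ at leaves and $D_u:=\rho_u\mathbb E_cD_c+\eta_u\chi_u$ at internal nodes.

▷ **Claim 16.** We have $D_u\le\gamma\lambda_u$, where $\gamma:=I+\log_2(2n+2)$.

**Proof.** Let $b_u(v)$ be the largest sum of the values $\xi(v)$ along a downward path from $u$. Since $\chi_u\le Ig_u+y_u$ and $a_u\le g_u$, induction gives
$$D_u(S)\le Ig_u(S)+\sum_{v\in S}b_u(v)X_u(v).$$
By (11), $D_u\le\gamma g_u$, and this applies to both $S$ and $\bar S$. If the claim holds for the children, then also $D_u\le\gamma\Lambda+\eta\le\gamma(K\Lambda+k)$. The claim follows by induction using (2). ◀

▷ **Claim 17.** We have (a) $g_u\le8D_u+2X_u$ and (b) $\lambda_u\le22D_u+4Q_u$.

**Proof.** Both statements hold at leaves, and we proceed by induction.

(a) This is trivial if $X_u(S)\ge1/2$. Otherwise $g_u(\bar S)\ge1/2$, so $\chi_u(S)\ge g_u(S)/4$ by (13). Evaluating at $S$, we get
$$g_u=\rho^2g_u+(1-\rho^2)g_u\le\rho a_u+2\eta g_u\le\rho\,(8\,\mathbb E_cD_c+2X_u)+8\eta\chi_u\le8D_u+2X_u.$$

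(b) Assume by symmetry that $y_u(S)\le y_u(\bar S)$.

First suppose that $y_u(S)<1$. Every active $v\in S$ then satisfies $X_u(v)=(Q_u+\eta)y_u(v)$. The inactive elements have total $X_u$-measure at most $Q_u$. By (13),
$$X_u(S)\le2Q_u+\eta\,y_u(S)\le2Q_u+2D_u(S).$$
Part (a) now gives $\lambda_u(S)\le g_u(S)\le12D_u(S)+4Q_u$.

Next suppose that $y_u(S)\ge1$, so that $\chi_u(S)\ge1/2$. Using (2), the bound $\lambda_u\le1$, and (12), we get at $S$
$$\lambda_u\le\rho^2(K\Lambda+k)+(1-\rho^2)\le\rho\Lambda+3\eta\le22\rho\,\mathbb E_cD_c+4Q_u+11\eta\le22D_u+4Q_u.$$
◀

At the root, $Q=0$. Hence $D_{\rm root}/\gamma$ approximates $\lambda_{\rm root}$ within a factor of $22\gamma=O(\log n)$, which proves Theorem 4.

## 4 Conclusion

We showed that the optimal factor for approximating symmetrized rank functions of depth-$d$ laminar matroids by hypergraph cut functions is $2$ for $d=1$ and $1/(1-\mathrm e^{-1/d})$ for $d\ge8$. On $n$ elements, it is $\Theta(\min\{d,\log n\})$. The same statements hold for symmetrized deep submodular functions.

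The exact factors for $2\le d\le7$ remain open. The threshold 8 comes from the estimates in Theorem 14, and we have no reason to believe it is necessary. Theorem 3 shows that the formula does fail at $d=1$.

## A Proof of Lemma 12

The function $1-\mathbb E[t^J+(1-t)^J]$ is concave on $[0,1]$, symmetric about $1/2$, and zero at $0$. So $\psi_N$ is concave and non-decreasing, which gives part 1.

Part 2 holds because $1-t^j-(1-t)^j=jt(1-t)$ for $j\in\{2,3\}$.

For part 3, when $t\le1/3$ we have
$$\mathrm e^{-3t}\ge1-3t+\tfrac92t^2-\tfrac92t^3\ge1-3t+3t^2=t^3+(1-t)^3.$$
Therefore
$$\mathbb E[t^J+(1-t)^J]=t^3\mathrm e^{-(N-3)(1-t)}+(1-t)^3\mathrm e^{-(N-3)t}\le\mathrm e^{-Nt}.$$

For part 4, the upper bound is a union bound. Since $R$ is non-empty, we have $y(S)+y(\bar S)\ge1$, and the cut probability equals
$$1-\mathbb E(1-y(S))^J-\mathbb E(1-y(\bar S))^J.$$
Let $t:=\min\{y(S),y(\bar S),1/2\}$. The smaller of $y(S)$ and $y(\bar S)$ is at least $t$, and the larger is at least $1-t$. So the cut probability is at least $\psi_N(t)$. ◀

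## B Proof of Lemma 15

We may assume that the node in question is the root, and we write $g$ for its function.

**Flows.** Put $B_{\rm root}:=1$. For a child $c$ of $u$ with probability $P_c$, put $B_c:=K_uB_uP_c$. Then $B_ug_u=\min\{B_u,\sum_cB_cg_c\}$. A *flow* is a non-negative vector $x$ on the leaves whose total $x(u)$ below each node $u$ is at most $B_u$.

For a non-negative vector $y$ on the leaves, define $G_\ell(y):=\min\{B_\ell,y_\ell\}$ at leaves and $G_u:=\min\{B_u,\sum_cG_c\}$ at internal nodes. By induction, $G_{\rm root}(y)$ is the largest total of a flow $x\le y$. In particular, $g(S)$ is the largest total of a flow supported on leaves with labels in $S$.

Each $G_u$ is monotone and has diminishing returns: $G_u(y+y')-G_u(y)$ is non-increasing in $y$ for $y'\ge0$. This holds because sums and non-decreasing concave maps preserve these two properties together.

For each $v\in V$, choose a maximum flow supported on the leaves labeled $v$, and let $w$ be the sum of these flows. Raising the coordinates labeled $v$ from $w_\ell$ to $B_\ell$ does not increase $G_{\rm root}$ when the other coordinates are zero. By diminishing returns, it never does. Hence, for every $S$, some flow $x\le w$ supported on labels in $S$ has total $g(S)$. Also, $w/n$ is a flow, since it is an average of flows.

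For $t\in[0,1]$, put $F_u(t):=G_u(tw)$. This function is piecewise linear, concave, and non-decreasing. We have $F_\ell(t)=tw_\ell$ and $F_{\rm root}(1)=1$.

For internal $u$, let $t_u$ be the largest $t\le1$ with $\sum_cF_c(t)\le B_u$. Then $t_u\ge1/n$. The derivative $F_u'$ equals $\sum_cF_c'$ before $t_u$ and vanishes afterwards. If $t_u<1$, then $F_u(1)=B_u$.

**A branching process.** Place one particle at the root, with a mark drawn from the density $F'_{\rm root}$. A particle with mark $t$ at an internal node $u$ independently produces the following offspring.

- It has one *heir* with mark $t$, placed at child $c$ with probability $F_c'(t)/F_u'(t)$.
- It has *extra* offspring at each child $c$, whose marks form a Poisson process of intensity $F_c'/B_u$ on $(t_u,1]$.

By induction from the root, the marks at each node $u$ have intensity $F_u'$. So the expected number of particles at $u$ is $F_u(1)\le B_u$.

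Let $E$ be the set of labels of the leaves that receive a particle. It is non-empty. By induction from the leaves, the probability that some particle reaches a leaf below $u$ with label in $S$ is at most $B_ug_u(S)$. Hence $\Pr[E\cap S\ne\emptyset]\le g(S)$.

**Generations.** The *generation* of a particle is the number of extra offspring on its line of descent, including itself. Put $\Gamma(t):=0$ for $t\le1/n$ and $\Gamma(t):=1+\ln(nt)$ for $t>1/n$. Then $\int_0^t\Gamma=t\ln(nt)$ for $t\ge1/n$.

We claim that the marks at $u$, weighted by generation, have intensity at most $\Gamma F_u'$. This holds at the root and is preserved by heirs. For extra offspring at a child $c$ with mark $t>t_u$, the weighted intensity is at most
$$\frac{F_c'(t)}{B_u}\int_0^{t_u}(1+\Gamma)F_u'\ \le\ F_c'(t)\big(1+\ln(nt_u)\big)\ \le\ \Gamma(t)F_c'(t).$$
The first step is Chebyshev's integral inequality, since $\Gamma$ is non-decreasing and $F_u'$ is non-increasing. This proves the claim. In particular, the expected sum of the generations at a leaf $\ell$ is at most $w_\ell\ln n$.

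**Second moment.** Fix $S$ with $g(S)>0$, and take a flow $x\le w$ of total $g(S)$ supported on labels in $S$. Give each particle at leaf $\ell$ the score $x_\ell/w_\ell\le1$. The total score $Y$ has mean $g(S)$.

Consider a particle at an internal node $u$. Let $s$ be the expected score descending from its heir, given its mark. Let $\sigma_u$ be the expected score descending from its extra offspring, which does not depend on the mark. Ordered pairs of distinct leaf particles whose last common ancestor is this particle contribute
$$2s\sigma_u+\sigma_u^2\le2\sigma_u(s+\sigma_u)$$
to $Y^2$ in expectation. The expected sum of $s+\sigma_u$ over the particles at $u$ is $x(u)\le B_u$. Thus
$$\mathbb E\,Y^2\le g(S)+2\sum_u\sigma_uB_u.$$

Whenever $\sigma_u>0$, the expected number of particles at $u$ is exactly $B_u$. So $\sum_u\sigma_uB_u$ is the expected sum, over leaf particles, of score times generation. This is at most $\sum_\ell x_\ell\ln n=g(S)\ln n$. We conclude that
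$$\Pr[E\cap S\ne\emptyset]\ge\Pr[Y>0]\ge\frac{(\mathbb E\,Y)^2}{\mathbb E\,Y^2}\ge\frac{g(S)}{1+2\ln n}.$$
◀
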